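\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\THi}{T^{\rm H}}
\newcommand{\tA}{\widetilde{A}_s}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\tL}{\widetilde{\mathcal{L}}}
\newcommand{\tM}{\widetilde{\mathcal{M}}}
\newcommand{\tP}{\widetilde{\mathcal{P}}}
\newcommand{\tS}{\widetilde{\mathcal{S}}}

\begin{document}

\title{A short proof of the optimal smoothing factors with coarsening by three
for the MAC scheme for the Stokes equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the local Fourier analysis of three mass-based
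relaxation schemes for the two-dimensional Stokes equations on uniform staggered
grids, with coarsening by three. He \cite{He22} found that the optimal smoothing
factor is $17/47$ for distributive and exact Braess-Sarazin relaxation and
$\sqrt{17/47}$ for $\sigma$-Uzawa relaxation, the last by a long case analysis.
Here, we give a short, self-contained proof of these results, including the full
sets of optimal parameters. The product of two eigenvalues of the Uzawa error
symbol is the error symbol of a scalar smoother for the Laplacian. This gives the
lower bound at once and explains the square root. A single polynomial identity
shows that the bound is attained.
\end{abstract}

%======================================================================
\section{Introduction}\label{sec:intro}

We are concerned with multigrid relaxation for the marker and cell (MAC)
discretization of the Stokes equations \cite{HW65,TOS01}. Three common families
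of smoothers for this problem are distributive relaxation \cite{BD79},
Braess-Sarazin relaxation \cite{BS97}, and Uzawa relaxation. Their parameters are
usually chosen by minimizing the smoothing factor of local Fourier analysis (LFA).

For standard coarsening, He and MacLachlan \cite{HM18} studied Jacobi-based
versions of the three families, and obtained the optimal factor $\sqrt{3/5}$ for
$\sigma$-Uzawa relaxation. Greif and He \cite{GH21} showed that the bilinear mass
stencil $Q$ is an effective smoother for the five-point Laplacian. He \cite{He21}
used it to build a distributive scheme ($Q$-DR), a Braess-Sarazin scheme
($Q$-BSR), and an Uzawa scheme ($Q$-$\sigma$-Uzawa), with optimal factors $1/3$,
$1/3$, and $\sqrt{1/3}$. In \cite{He22}, He turned to coarsening by three, for
which the staggered grids are nested. The main result there is that the three
factors become $17/47$, $17/47$, and $\sqrt{17/47}$, where the Schur complement
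system in $Q$-BSR is solved exactly.

Most of the work in \cite{He22} goes into the Uzawa scheme, and we know of no
other proof for it. The argument follows \cite{HM18,He21}. It writes two
eigenvalues in radicals and distinguishes three cases according to where their
discriminant changes sign. It then uses the monotonicity of each real branch,
optimizes on one surface in parameter space, and rules out the two sides of that
surface by separate estimates.

The contribution of this work is a proof that needs none of these steps. The two
eigenvalues $z_1,z_2$ of the error symbol satisfy
\[
z_1z_2=1-c\,\tQ\tA ,
\]
where $\tQ$ and $\tA$ are the symbols of $Q$ and of the five-point Laplacian, and
$c$ does not depend on the frequency. The right-hand side is the error symbol of
scalar mass-based relaxation with weight $c$. Hence the Uzawa smoothing factor is
at least the square root of the optimal scalar one, whatever the parameters. The
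case of equality determines the quadratic whose roots are $z_1,z_2$, and the
identity \eqref{eq:convex} below bounds those roots. We also shorten the scalar
analysis, where the arithmetic-geometric mean inequality and concavity replace the
search for critical points and boundary extrema.

The values of the smoothing factors and the optimal parameters are due to He
\cite{He22}. The product formula also appears in \cite{He21,He22}, where it serves
to compute the modulus of a complex conjugate pair. What is new is to use it for
all parameters and frequencies, and to combine it with \eqref{eq:convex}. Bounding
a spectral radius from below by a product of eigenvalues is the idea of Kahan's
theorem for successive over-relaxation \cite{Ka58}, and treating the real and
nonreal roots of a quadratic separately is standard in that theory \cite{Yo71}.

The paper is organized as follows. Section \ref{sec:disc} fixes the
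discretization. Section \ref{sec:lfa} proves the scalar result and then the
results for the three schemes, without using any result from the papers above.
Theorems \ref{thm:scalar}--\ref{thm:uzawa} correspond to the theorems with the
same numbers in \cite{He22}. Section \ref{sec:concl} concludes.

%======================================================================
\section{Discretization}\label{sec:disc}

We discretize the two-dimensional Stokes equations
\[
-\Delta\boldsymbol{u}+\nabla p=\boldsymbol{f},\qquad \nabla\cdot\boldsymbol{u}=0
\]
on a uniform grid of mesh size $h$. The MAC scheme stores pressures at cell
centers and normal velocities at edge midpoints. Its operator is
\[
\mathcal{L}=\begin{pmatrix}A&B^T\\ B&0\end{pmatrix},\qquad
A=\begin{pmatrix}A_s&0\\0&A_s\end{pmatrix},\qquad
B^T=\begin{pmatrix}(\partial_{x_1})_{h/2}\\ (\partial_{x_2})_{h/2}\end{pmatrix},
\]
where $(\partial_{x_j})_{h/2}\,p(\boldsymbol{x})
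=\big(p(\boldsymbol{x}+\frac h2\boldsymbol{e}_j)
-p(\boldsymbol{x}-\frac h2\boldsymbol{e}_j)\big)/h$. The five-point Laplacian
$A_s$ and the mass stencil $Q$ are
\[
A_s=\frac1{h^2}\begin{bmatrix}&-1&\\-1&4&-1\\&-1&\end{bmatrix},\qquad
Q=\frac{h^2}{36}\begin{bmatrix}1&4&1\\4&16&4\\1&4&1\end{bmatrix}.
\]
A relaxation scheme with approximation $\mathcal{M}$ to $\mathcal{L}$ and damping
parameter $\omega$ has the error-propagation operator
$\mathcal{S}=I-\omega\mathcal{M}^{-1}\mathcal{L}$. In the mass-based schemes, $A$
is approximated by $\alpha C$, where $C^{-1}={\rm diag}(Q,Q)$. The parameters
$\alpha$, $\omega$, and $\sigma$ (introduced below) are positive, as in
\cite{He22}.

%======================================================================
\section{Local Fourier analysis}\label{sec:lfa}

We use the standard LFA framework \cite{TOS01}, in which the grid is infinite.
With coarsening by three, the set of high frequencies is
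\[
\THi=\left[-\frac\pi2,\frac{3\pi}2\right)^2\Big\backslash
\left[-\frac\pi3,\frac\pi3\right)^2 .
\]

\begin{definition}
The symbol of a stencil $[s_{\boldsymbol{\kappa}}]$ is
$\sum_{\boldsymbol{\kappa}}s_{\boldsymbol{\kappa}}e^{i\bt\cdot\boldsymbol{\kappa}}$,
where the offsets $\boldsymbol{\kappa}$ are measured in units of $h$. Symbols are
marked with a tilde, and are taken blockwise for block operators.
\end{definition}

\begin{definition}
The smoothing factor of $\mathcal{S}$ is
$\mu_{\rm loc}(\mathcal{S})=\sup_{\bt\in\THi}\rho(\tS(\bt))$, where $\rho$ is the
spectral radius. The optimal smoothing factor $\mu_{\rm opt}$ is the minimum of
$\mu_{\rm loc}$ over the parameters of the scheme.
\end{definition}

Put $x=\cos\theta_1$ and $y=\cos\theta_2$. The symbols of $A_s$, $Q$, and $B^T$
are
\[
\tA=\frac{2}{h^2}(2-x-y),\qquad \tQ=\frac{h^2}{9}(2+x)(2+y),\qquad
d=\frac{2i}{h}\begin{pmatrix}\sin(\theta_1/2)\\ \sin(\theta_2/2)\end{pmatrix}.
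\]
Both $\tA$ and $\tQ$ are positive on $\THi$, and
\[
\tL=\begin{pmatrix}\tA I_2&d\\ d^*&0\end{pmatrix},\qquad d^*d=\tA .
\]
Expansion along the first row gives, for all scalars $\xi,\beta,\gamma,\delta$,
\begin{equation}\label{eq:det}
\det\begin{pmatrix}\xi I_2&\beta d\\ \gamma d^*&\delta\end{pmatrix}
=\xi\,\big(\xi\delta-\beta\gamma\tA\big).
\end{equation}
The eigenvalues below depend on the frequency only through $m_r:=\tQ\tA$.

%----------------------------------------------------------------------
\subsection{Mass matrix approximation to the scalar Laplacian}

We begin with the scalar smoother $I-cQA_s$, whose symbol is $1-cm_r$.

\begin{theorem}\label{thm:scalar}
On $\THi$, the minimum of $m_r$ is $5/6$ and its maximum is $16/9$. Moreover, for
every real $c$,
\[
\max_{\bt\in\THi}|1-cm_r|\ \ge\ \frac{17}{47},
\]
with equality if and only if $c=36/47$.
\end{theorem}

\begin{proof}
We have $m_r=\frac29g(x,y)$ with $g=(2+x)(2+y)(2-x-y)$. The three factors are
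nonnegative and sum to $6$, so $g\le8$ by the arithmetic-geometric mean
inequality. Equality holds at $\bt=(\pi/2,\pi/2)\in\THi$.

At a high frequency, one of $x,y$ is at most $1/2$, so by symmetry we may assume
$(x,y)\in[-1,1]\times[-1,1/2]$. On this rectangle $g$ is a concave quadratic in
each variable separately, and therefore takes its minimum at a corner. The corner
values are $4$, $6$, $25/4$, and $g(1,1/2)=15/4$. The last is attained at
$\bt=(0,\pi/3)\in\THi$. This proves the first claim.

It follows that $\max_{\THi}|1-cm_r|=\max\{|1-\frac56c|,\,|\frac{16}9c-1|\}$. At
$c=36/47$, both $1-\frac56c$ and $\frac{16}9c-1$ equal $17/47$. The first is
larger for smaller $c$, and the second is larger for larger $c$.
\end{proof}

%----------------------------------------------------------------------
\subsection{Mass-based distributive relaxation}

For $Q$-DR, the error-propagation operator is
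$\mathcal{S}_D=I-\omega\mathcal{P}\mathcal{M}_D^{-1}\mathcal{L}$, with
\[
\mathcal{P}=\begin{pmatrix}I&B^T\\0&-A_s\end{pmatrix},\qquad
\mathcal{M}_D=\begin{pmatrix}\alpha C&0\\B&\alpha Q^{-1}\end{pmatrix}.
\]
In the lower right blocks, $A_s$ and $Q$ act on the pressure grid.

\begin{theorem}\label{thm:dr}
With coarsening by three, $Q$-DR has $\mu_{\rm opt}=17/47$. This value is attained
if and only if $\omega/\alpha=36/47$.
\end{theorem}

\begin{proof}
The matrices
\[
\tL\tP=\begin{pmatrix}\tA I_2&0\\ d^*&\tA\end{pmatrix},\qquad
\tM_D=\begin{pmatrix}\alpha\tQ^{-1}I_2&0\\ d^*&\alpha\tQ^{-1}\end{pmatrix}
\]
are lower triangular. Since $\tS_D$ is similar to $I-\omega\tM_D^{-1}\tL\tP$, its
only eigenvalue is $1-(\omega/\alpha)m_r$. Now apply Theorem \ref{thm:scalar}.
\end{proof}

%----------------------------------------------------------------------
\subsection{Mass-based Braess-Sarazin relaxation}

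For exact $Q$-BSR, $\mathcal{S}_B=I-\omega\mathcal{M}_B^{-1}\mathcal{L}$, with
\[
\mathcal{M}_B=\begin{pmatrix}\alpha C&B^T\\B&0\end{pmatrix}.
\]

\begin{theorem}\label{thm:bsr}
With coarsening by three, exact $Q$-BSR has $\mu_{\rm opt}=17/47$. This value is
attained if and only if $\omega/\alpha=36/47$ and $30/47\le\omega\le64/47$.
\end{theorem}

\begin{proof}
The matrix $\tL-\lambda\tM_B$ has the form \eqref{eq:det} with
$\beta=\gamma=1-\lambda$, $\delta=0$, and
\begin{equation}\label{eq:xi}
\xi=\frac{\alpha}{\tQ}\left(\frac{m_r}{\alpha}-\lambda\right).
\end{equation}
Its determinant is $-\xi(1-\lambda)^2\tA$, so $\tS_B$ has the eigenvalues
$1-(\omega/\alpha)m_r$ and $1-\omega$ (twice). Theorem \ref{thm:scalar} applies to
the first, and $|1-\omega|\le17/47$ is the stated range of $\omega$.
\end{proof}

%----------------------------------------------------------------------
\subsection{Mass-based $\sigma$-Uzawa relaxation}

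For $Q$-$\sigma$-Uzawa, $\mathcal{S}_U=I-\omega\mathcal{M}_U^{-1}\mathcal{L}$, with
\[
\mathcal{M}_U=\begin{pmatrix}\alpha C&0\\B&-\sigma^{-1}I\end{pmatrix}.
\]
Formula \eqref{eq:det}, with $\xi$ as in \eqref{eq:xi}, $\beta=1$,
$\gamma=1-\lambda$, and $\delta=\lambda/\sigma$, gives
\[
\det(\tL-\lambda\tM_U)=\frac{\alpha^2}{\sigma\tQ^2}
\left(\lambda-\frac{m_r}{\alpha}\right)
\left(\lambda^2-\frac{(1+\sigma)m_r}{\alpha}\lambda+\frac{\sigma m_r}{\alpha}\right).
\]
We substitute $z=1-\omega\lambda$ and write
\[
r=\frac{\omega}{\alpha},\qquad a=(1+\sigma)r,\qquad c=a-\omega\sigma r .
\]
The eigenvalues of $\tS_U$ are then $z_3=1-rm_r$ and the roots $z_1,z_2$ of the
real quadratic
\[
q(z)=(z-1)^2+m_r(az-c).
\]
In particular,
\begin{equation}\label{eq:vieta}
z_1+z_2=2-am_r,\qquad z_1z_2=1-cm_r .
\end{equation}

\begin{theorem}\label{thm:uzawa}
With coarsening by three, $Q$-$\sigma$-Uzawa relaxation has
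$\mu_{\rm opt}=\mu:=\sqrt{17/47}$. This value is attained if and only if
\begin{equation}\label{eq:params}
\alpha=\frac{376\,\omega^2}{9(47\omega-15)},\qquad \sigma=\frac{15}{47\omega-15},
\end{equation}
and
\begin{equation}\label{eq:range}
\frac{225}{47(16\mu-1)}\le\omega\le\frac{30}{47(1-\mu)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{Lower bound.} For any parameters, \eqref{eq:vieta} and Theorem
\ref{thm:scalar} give
\begin{equation}\label{eq:lower}
\mu_{\rm loc}(\mathcal{S}_U)^2\ \ge\ \max_{\THi}|z_1z_2|
\ =\ \max_{\THi}|1-cm_r|\ \ge\ \mu^2 .
\end{equation}

\emph{The eigenvalues $z_1,z_2$.} We claim that $|z_1|,|z_2|\le\mu$ throughout
$\THi$ if and only if
\begin{equation}\label{eq:ac}
a=\frac98,\qquad c=\frac{36}{47}.
\end{equation}
If the bound holds, then $|1-cm_r|\le\mu^2$ on $\THi$, so $c=36/47$ by Theorem
\ref{thm:scalar}. At a frequency where $m_r=16/9$, we get $z_1z_2=-\mu^2$. Roots of
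a real quadratic with negative product are real, and these have modulus at most
$\mu$, so they are $\mu$ and $-\mu$. Their sum $2-\frac{16}9a$ vanishes, and
$a=9/8$.

Conversely, assume \eqref{eq:ac} and put $s=\frac9{16}m_r\in(0,1]$. Then
$m_r(az-c)=s(2z-1-\mu^2)$, that is,
\begin{equation}\label{eq:convex}
q(z)=(1-s)(z-1)^2+s\,(z^2-\mu^2).
\end{equation}
This is positive for real $z$ with $|z|>\mu$, so every real root has modulus at
most $\mu$. A nonreal root satisfies $|z|^2=z_1z_2=1-cm_r\le\mu^2$ by Theorem
\ref{thm:scalar}. The claim follows.

\emph{The eigenvalue $z_3$ and the parameters.} Since $a=r+\sigma r$ and
$a-c=\omega\sigma r$, condition \eqref{eq:ac} says that
\[
\sigma r=\frac{135}{376\,\omega},\qquad r=\frac98-\frac{135}{376\,\omega}.
\]
Solving for $\alpha=\omega/r$ and $\sigma$ turns this into \eqref{eq:params}. By
Theorem \ref{thm:scalar}, $|z_3|\le\mu$ throughout $\THi$ if and only if
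$\frac65(1-\mu)\le r\le\frac9{16}(1+\mu)$. With the above value of $r$, this reads
\[
\frac{9(1-\mu)}{16}\le\frac{135}{376\,\omega}\le\frac{3(16\mu-1)}{40},
\]
which is \eqref{eq:range}. Each such $\omega$ gives $r>0$, and hence
$\alpha,\sigma>0$. Finally, $\omega=1$ lies in this range, since it gives
$r=36/47$ and $|z_3|\le17/47<\mu$. Thus the lower bound is attained.
\end{proof}

The proof uses nothing about $Q$ or the coarsening factor beyond the two extreme
values of $m_r$. We record the resulting general statement, which is not needed
for the theorems above.

\begin{corollary}\label{cor:general}
In the $\sigma$-Uzawa scheme, replace $Q$ by any stencil with real symbol, and
$\THi$ by any set of frequencies on which $m_r=\tQ\tA$ attains a minimum $\eta_1$
and a maximum $\eta_2$, with $0<\eta_1<\eta_2$. Then $\mu_{\rm opt}=\sqrt\kappa$,
where $\kappa=(\eta_2-\eta_1)/(\eta_2+\eta_1)$. This value is attained at
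$\omega=1$, $\alpha=(\eta_1+\eta_2)/2$, $\sigma=\eta_1/\eta_2$.
\end{corollary}

\begin{proof}
As in Theorem \ref{thm:scalar}, $\max|1-cm_r|\ge\kappa$, with equality at
$c=2/(\eta_1+\eta_2)$. So \eqref{eq:lower} holds with $\mu^2=\kappa$. The stated
parameters give $r=c=2/(\eta_1+\eta_2)$ and $a=2/\eta_2$. Hence
\eqref{eq:convex} holds with $s=m_r/\eta_2$, and $|z_1|,|z_2|\le\sqrt\kappa$ as
before. Also, $|z_3|\le\kappa<\sqrt\kappa$.
\end{proof}

For standard coarsening, $[\eta_1,\eta_2]$ is $[1/2,2]$ for the Jacobi stencil
$[h^2/4]$ and $[8/9,16/9]$ for the mass stencil \cite{GH21}. Corollary
\ref{cor:general} thus recovers the factors $\sqrt{3/5}$ of \cite{HM18} and
$\sqrt{1/3}$ of \cite{He21}.

%======================================================================
\section{Conclusion}\label{sec:concl}

We have reproved the optimal LFA smoothing factors of \cite{He22} for the
two-dimensional MAC scheme with coarsening by three, and have shown that the
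parameter conditions given there are necessary and sufficient. All three schemes
reduce to one scalar minimax problem. For distributive and exact Braess-Sarazin
relaxation, the scalar error symbol is an eigenvalue of the block error symbol.
For $\sigma$-Uzawa relaxation, it is also the product of two eigenvalues, which is
why the optimal factor is the square root of the scalar one. Inexact
Braess-Sarazin relaxation, two-grid convergence, and the effect of boundary
conditions are examined numerically in \cite{He22}, and we make no claim about
them.

%======================================================================
\end{document}
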